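# Approximate Equilibria of Acyclic Information Flow Tracking Games in Polynomial Time, with a Few Tags or a Few Rotating Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Information Flow Tracking (DIFT) defends a system against Advanced Persistent Threats (APTs) by tagging suspicious flows and inspecting some of them. Sahabandu et al. model this contest as a nonzero-sum, average reward stochastic game on an acyclic graph, restarted after every attack. They seek to learn a Nash equilibrium when the false-negative rates are unknown. We show that a small departure from stationarity makes the problem tractable.

Suppose that quitting is no worse for APT than being detected. Then an $\epsilon$-equilibrium can be computed, and learned offline, in time polynomial in the size of the game and $1/\epsilon$. Its policies depend only on the state and on a five-valued tag, which is propagated deterministically and erased at each restart. Under the same assumption, five values suffice to compute an $\epsilon$-equilibrium against any number of distinguishable attackers who attack one at a time.

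Instead of using tags, the two players can rotate between two stationary profiles on a public schedule. Three profiles suffice without the assumption on quitting. For turn-based games with a fixed number $K\ge2$ of players, in which all cycles pass through one state, we find the exact threshold. An $\epsilon$-equilibrium rotating among $\lfloor K/2\rfloor+1$ profiles can be computed in polynomial time, and with fewer profiles the problem is PPAD-hard at inverse-polynomial accuracy.

## I. Introduction

An APT works through a computer system in stages and starts again when it is stopped. DIFT attaches tags to suspicious information flows, updates the tags as the flows move, and analyzes selected flows. Each analysis consumes resources and can miss the attack.

Sahabandu et al. [1] capture this trade-off in the *DIFT-APT game*. They propose the algorithm RL-ARNE for learning a stationary average reward Nash equilibrium (ARNE). Their convergence claim is asymptotic, with no bound on time or samples. They leave multiple attackers with different capabilities for future work.

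A single attack takes place on an acyclic graph and can be solved by backward induction. The average reward criterion, however, closes a loop. Each step costs the players their average rewards $\rho$, and $\rho$ is determined by the resulting play. Backward induction can amplify a change in $\rho$ at every level of the graph, so this low-dimensional fixed point problem can have exponentially fine structure.

Our main observation is that a small tag on the flow removes this difficulty. We work with *reset games*, in which every cycle passes through one state. "Efficiently" means in time polynomial in the input length and $1/\epsilon$. The contributions are as follows.

- **Tags.** If quitting is no worse for APT than detection, an $\epsilon$-ARNE of the acyclic DIFT-APT game with five tags can be computed efficiently, whatever the inspection costs and false-negative rates. For fixed $K$, $2K+1$ tags suffice in $K$-player reset games whose stage games have an efficient Lipschitz solver. These include the turn-based ones (Theorem V.3).
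- **Many attackers.** Under the same assumption on quitting, five tags suffice against any number of distinguishable attackers who attack one at a time. The running time is polynomial in their number (Theorem V.4).
- **Rotations.** In every acyclic DIFT-APT game, an $\epsilon$-ARNE that rotates among three stationary profiles can be computed efficiently. Two suffice under the assumption on quitting (Theorem V.5).
- **Learning.** The two-player equilibria above can be learned offline from polynomially many attacks when the false-negative rates are unknown (Theorem V.6).
- **An exact threshold.** In turn-based reset games with a fixed number $K\ge2$ of players, rotations among $\lfloor K/2\rfloor+1$ profiles can be computed efficiently. With fewer profiles the problem is PPAD-hard at inverse-polynomial accuracy (Theorems V.5 and VI.3).

### A. Related Work

Moothedath et al. [2] solve a constant-sum DIFT game on an acyclic graph by one backward pass. The nonzero-sum, average reward model is from [1]. We do not use its convergence proof. That proof treats the absolute value of a sampled temporal-difference error as an unbiased estimate of the absolute value of its mean, which fails in general.

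Stationary equilibria of discounted stochastic games are PPAD-hard even for two turn-taking players [3], [4], [5], and with a single controller [6]. Those reductions place no bound on the number of states needed to meet all cycles.

Three ways of adding memory are known. Policies can depend on a clock [7] or on promised continuation payoffs [8], and in both cases the memory grows as $\epsilon$ decreases. Players can also threaten permanent punishment after an observed deviation [9], [10]. Our tags have constant size, do not survive a restart, and do not depend on the hidden inspections. They involve no threats, since the prescribed play is a local approximate equilibrium after every history.

Several ingredients come from earlier work:

- Charging a price per step and stopping at a recurrent state is standard in average cost control [11].
- Representing a simplex by cuts of an interval is standard in fair division [12], and tabulating discretized solutions on a tree follows [13].
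- The pairing of colors in Section V-C is an elementary relative of the connectivity of barycenter spaces [14].
- The monotonicity used in the Appendix is familiar from security games [15].
- The lower bound starts from a theorem of Gao et al. [16]. It uses gates in the style of [3], [4], [17], the sampling method of [18], and the property that a Gray code confines uncertainty to one bit [19].

### B. Organization of the Paper

Section II gives definitions and two existing results. Section III describes the DIFT-APT game. Section IV gives a certificate for approximate ARNE. Section V presents and analyzes the algorithms, Section VI proves the lower bound, and Section VII concludes.

## II. Formal Definitions and Existing Results

All norms are maximum norms, and all input data are rational.

### A. Reset Games

A stochastic game has $K$ players, a finite state set $\mathbf S$, finite action sets, transition probabilities $P(s'|s,a)$ and reward vectors $r(s,a,s')\in[-1,1]^K$. All players observe the state.

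It is a *reset game* if every cycle of its transition graph passes through the initial state $s_0$. We discard states that cannot be reached from $s_0$. An *episode* is the play between consecutive visits to $s_0$, and $H\le|\mathbf S|$ is the largest number of steps in an episode. The game is *turn-based* if at most one player has a choice at each state.

**Definition II.1.** A policy profile $\pi$ is an *$\epsilon$-ARNE* if, for every player $k$ and every history-dependent policy $\pi_k'$,
$$\limsup_{T\to\infty}\frac1T\,\mathbb E_{\pi_k',\pi_{-k}}\sum_{t<T}r_k^t\;\le\;\liminf_{T\to\infty}\frac1T\,\mathbb E_{\pi}\sum_{t<T}r_k^t+\epsilon .$$

### B. Tags and Rotations

**Definition II.2.** In a profile with *$m$ tags*, each player's mixed action depends only on the state and on a tag from an $m$-element set. The tag has a fixed value at $s_0$. Elsewhere it is a deterministic function of the previous state, the previous tag and the current state. A state together with a tag is a *version* of that state.

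Thus a tagged profile is a stationary profile of the game in which each state is split into at most $m$ versions. It uses no shared randomness.

**Definition II.3.** A *rotation with $m$ phases* consists of stationary profiles $\pi^1,\dots,\pi^m$ and a probability vector $\lambda$. Episode $i$ is played with $\pi^{j_i}$, where $j_1,j_2,\dots$ is any fixed public schedule with limiting frequencies $\lambda$.

### C. Stage Games

Let $N(s)$ be the ordered list of successors of $s$ other than $s_0$. Given vectors $z=(z_c)_{c\in N(s)}$ in $\mathbb R^K$, the *stage game* $\Gamma_s(z)$ has payoffs
$$\sum_{s'}P(s'|s,a)\big(r(s,a,s')+z_{s'}\big),\qquad z_{s_0}:=0 .$$
A *$\delta$-equilibrium* is a profile of independent mixed actions from which no player gains more than $\delta$ by deviating.

**Definition II.4.** A class of reset games is *solvable* if, for rational $z$ with $\|z\|\le4H$, a $\delta$-equilibrium $\phi_s(z)$ of $\Gamma_s(z)$ can be computed in time polynomial in the input length and $1/\delta$. It is *regular* if, in addition, $\phi_s$ is Lipschitz with a constant polynomial in the size of the game and $1/\delta$.

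Write $\Psi_s(z)$ for the payoff vector of $\phi_s(z)$, so that $\|\Psi_s(z)\|\le1+\|z\|$. In a regular class, $\phi_s$ and $\Psi_s$ extend continuously to real $z$. The maps $\Psi_s$ then have a common, polynomially bounded, integer Lipschitz constant $L\ge1$.

Turn-based reset games are regular. Divide the moving player's vector of action payoffs by $\delta$ and project it onto the probability simplex. This map is Lipschitz, and every action it uses is within $\delta$ of the best.

### D. Existing Results

**Proposition II.5 (Poincaré–Miranda; see [20]).** Let $G:[-2,2]^d\to\mathbb R^d$ be continuous. Suppose that, for every $k$, $G_k(x)\le0$ when $x_k=2$ and $G_k(x)\ge0$ when $x_k=-2$. Then $G$ has a zero.

**Proposition II.6 ([16], Theorems 21 and 22).** Fix $K\ge2$. The following problem is PPAD-hard. The input is an integer $b$ in unary and a polynomial-time coloring $\chi$ of the rational probability vectors $y=(y_0,\dots,y_K)$ by $\{0,\dots,K\}$, with $y_{\chi(y)}>0$. The task is to find three points of different colors at pairwise distance at most $2^{-b}$.

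## III. Problem Formulation: DIFT-APT Game

### A. States, Actions and Rewards

We recall the model of [1]. An acyclic information flow graph has entry points and destination sets $\mathcal D_1,\dots,\mathcal D_M$. The states are $s_0$ and the pairs (node, stage).

At $s_0$, APT selects an entry point in stage 1. At a node of $\mathcal D_j$ in stage $j$, play moves to the same node in stage $j+1$, or to $s_0$ if $j=M$.

At every other state $s$, APT selects an out-neighbor in the current stage or quits to $s_0$. Simultaneously, DIFT inspects one out-neighbor at cost $C(s)\ge0$, or inspects nothing. If both select $s'$, then APT is detected with probability $q(s')=1-FN(s')$, where $FN$ is the false-negative rate. Detection returns play to $s_0$. Otherwise APT's move takes effect. A state that may not be inspected has $q=0$.

In stage $j$, detection pays $(\alpha_D^j,\alpha_A^j)$, reaching a destination pays $(\beta_D^j,\beta_A^j)$, and quitting pays $(\sigma_D^j,\sigma_A^j)$. We combine these payments and the inspection cost additively, following the verbal description in [1]; the case table there omits some terms when two of them apply. We scale the rewards into $[-1,1]$. This is a two-player reset game.

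Some of our results use the following condition.

**Assumption III.1.** Quitting is no worse for APT than detection: $\sigma_A^j\ge\alpha_A^j$ for every $j$.

The numerical example in [1] does not satisfy this assumption. It is covered by our results on three-phase rotations, but not by those on tags.

**Lemma III.2.** DIFT-APT games are solvable. Those satisfying Assumption III.1 are regular.

The proof is in the Appendix.

### B. Multiple Attackers

Suppose there are $n$ attackers. Attacker $k$ has its own DIFT-APT game $\mathbb G^k$, with its own graph, destinations, false-negative rates, costs and rewards.

At a common reset state, one step with zero reward selects attacker $k$ with probability $p_k$. The selection is observed, and one episode of $\mathbb G^k$ is played. The other attackers earn nothing during it. This is a reset game with $n+1$ players. The attacks are coupled, because the duration of each one affects every player's average reward.

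## IV. Analyzing ARNE of Reset Games

We first reduce the equilibrium condition to local conditions and one vector equation.

**Definition IV.1.** A *plan* with *price* $\rho\in\mathbb R^K$ and *error* $e$ is a tagged profile together with a vector $v(\omega)\in\mathbb R^K$ for each version $\omega$. If $\omega$ is a version of $s$ and $z$ lists the vectors of its successor versions, we require that:

1. the mixed actions at $\omega$ form an $e$-equilibrium of $\Gamma_s(z)$;
2. their payoff vector is within $e$ of $v(\omega)+\rho$.

The vector at $s_0$ is the *residual* of the plan.

Moving the price by $\eta$ increases the error by at most $\eta$.

**Lemma IV.2.**

1. Let several plans have a common price $\rho$, error $e$, and residuals $z^j$. Let $\lambda$ be a probability vector with $\|\sum_j\lambda_jz^j\|\le e'$. Then playing the plans on any schedule with frequencies $\lambda$ is a $(3e+2e')$-ARNE.
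2. Let a plan have error at most $1/2$ and residual $z$. If $\rho_k=2$, then $z_k\le-1/2$. If $\rho_k=-2$, then $z_k\ge1/2$.

*Proof.* 1) Let $v^t$ be the vector of the current version in the current plan. Put $\bar v^t=v^t$ away from $s_0$ and $\bar v^t=0$ at $s_0$. If only player $k$ deviates, then
$$\mathbb E\big[r_k^t+\bar v_k^{t+1}\mid\text{history}\big]\le v_k^t+\rho_k+2e .$$
The sum $\sum_{t<T}(v_k^t-\bar v_k^{t+1})$ equals $-\bar v_k^T$ plus the residuals of the episodes begun before time $T$. There are at most $T$ such episodes, and the schedule has frequencies $\lambda$. So this sum has absolute value at most $e'T+o(T)$, uniformly over plays.

A deviation therefore earns at most $\rho_k+2e+e'$ on average. Without deviation the conditional expectation above is at least $v_k^t+\rho_k-e$, so player $k$ earns at least $\rho_k-e-e'$.

2) Let $\rho_k=2$ and use backward induction. If all successor versions have $v_k\le0$, the stage payoff is at most 1. Hence $v_k(\omega)\le1-2+1/2$. The other case is symmetric. ∎

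**Stationary plans.** Fix $\delta\le1/10$ with $1/\delta$ an integer. Let $\zeta=\delta/(3HL^H)$, taking $L=1$ if the class is only solvable. For a rational $x\in[-2,2]^K$, define by backward induction
$$v^x(s)=\Psi_s\big((v^x(c))_{c\in N(s)}\big)-x,\quad\text{rounded toward zero to }\zeta\mathbb Z^K .$$
These vectors have norm at most $3H$ and can be computed in polynomial time. Together with the maps $\phi_s$, they form a one-tag plan with price $x$ and error $\delta$. Denote its residual by $g(x)$.

In a regular class, each level multiplies the discrepancy between $v^x$ and $v^{x'}$ by at most $L$ and adds at most $\|x-x'\|+2\zeta$. Hence
$$\|x-x'\|\le\zeta\ \Longrightarrow\ \|g(x)-g(x')\|\le\delta. \tag{1}$$
An approximate zero of $g$ would give a stationary approximate ARNE. But $\zeta$ is exponentially small, so a grid search for such a zero is too slow.

**A coarse triangulation.** Divide $[-2,2]^d$ into cubes of side $\delta$ and use the standard triangulation. The vertices of a simplex arise from the lowest corner of a cube by increasing the coordinates by $\delta$, one at a time. For fixed $d$ there are polynomially many simplices, each of diameter $\delta$.

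Color a vertex by the sum of its coordinates, divided by $\delta$, modulo $d+1$. Each simplex then has exactly one vertex $x^i$ of each color $i$. We write its points as
$$x=\sum_{i=0}^d\theta_ix^i. \tag{2}$$
If $x$ lies in two simplices, they give the same weights $\theta_i$ and the same vertices of positive weight.

## V. Design and Analysis of the Algorithms

### A. Equilibria with a Constant Number of Tags

We interpolate between the stationary plans at the vertices of a simplex. Averaging their mixed actions would destroy the equilibrium conditions. Instead, we order all paths of an episode from left to right and cut this order into $d+1$ blocks, one for each plan. Only the $d$ paths that run along the cuts need new values, and dynamic programming can search over these paths.

Consider a regular class with $K$ fixed. Let $1\le d\le K$, and identify $X=[-2,2]^d$ with the prices whose last $K-d$ coordinates are zero. A *splitting* of $[a,b]$ among $n\ge1$ successors is a sequence of integers $a=k_0\le k_1\le\dots\le k_n=b$.

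**Algorithm V.1.** For each simplex of $X$, with vertices $x^0,\dots,x^d$:

1. Set $Z(s,a,a)=\{v^{x^a}(s)\}$ for every state $s$ and $0\le a\le d$.
2. Process the states backward. Let $N(s)=(c_1,\dots,c_n)$ and $0\le a<b\le d$. Put a vector $z\in(\delta/L)\mathbb Z^K$ with $\|z\|\le4H$ into $Z(s,a,b)$ if there are a splitting of $[a,b]$ and vectors $z_\ell\in Z(c_\ell,k_{\ell-1},k_\ell)$ such that
$$\|z+x^0-\Psi_s(z_1,\dots,z_n)\|\le4\delta. \tag{3}$$
Store one such witness. If $n=0$, require only (3).
3. Output the elements of $Z(s_0,0,d)$ with their witnesses.

There are at most $n^d$ splittings, and in each at most $d$ successors have $k_{\ell-1}<k_\ell$. All other successors have a single candidate vector. The algorithm therefore runs in polynomial time.

**Lemma V.2.** Every output of Algorithm V.1 is the residual of an explicit plan with at most $2d+1$ tags, price $x^0$ and error $4\delta$. Moreover, there is a continuous map $G:X\to[-4H,4H]^K$ with the following property. For every $x\in X$, some output plan has price within $\delta$ of $x$ and residual within $\delta$ of $G(x)$.

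*Proof.* Unfold the game into the tree of paths $h=(s_0,s_1,\dots,s_t)$ with $s_{i+1}\in N(s_i)$.

*Step 1: the outputs are tagged plans.* Follow the witnesses down from the root, stopping at intervals of the form $[a,a]$. Say that a tree node with interval $[a,b]$ *carries* the cuts $a+1,\dots,b$.

A splitting passes each cut to exactly one child. So the nodes carrying a given cut form one path in the tree, and by acyclicity they end in different states.

Give the tag $b^*$ to a node with interval $[a,b]$ and $a<b$. Its state and tag identify it uniquely. Its witness therefore defines its vector, its successor versions and its mixed actions $\phi_s(z_1,\dots,z_n)$.

Give the tag $a$ to a node with interval $[a,a]$. Keep this tag until the next reset, and follow the stationary plan at $x^a$.

The tags are $0,\dots,d$ and $1^*,\dots,d^*$. At price $x^0$, the starred versions have error at most $4\delta$ by (3), and the others have error at most $2\delta$.

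*Step 2: the map $G$.* Give the root the interval $[0,1]$. Divide the interval $I_h$ of each node into equal closed intervals, one for each child, in order.

For $x$ as in (2), also divide $[0,1]$ into consecutive closed intervals $J_0,\dots,J_d$ of lengths $\theta_0,\dots,\theta_d$. Put
$$\kappa^i(s)=\Psi_s\big((v^{x^i}(c))_c\big)-v^{x^i}(s),$$
so that $\|\kappa^i(s)-x^i\|\le\delta$. For a node $h$ ending in $s$, define recursively
$$V_h=\Psi_s\big((V_{hc})_{c\in N(s)}\big)-\sum_{i=0}^d\frac{|I_h\cap J_i|}{|I_h|}\,\kappa^i(s). \tag{4}$$
Each level adds at most 4 to the norm, so $\|V_h\|\le4H$.

Let $G(x)$ be the value at the root. It is continuous on each simplex. Vertices of weight zero do not enter (4), so the definitions agree on common faces. Backward induction also gives
$$I_h\subseteq J_i\ \Longrightarrow\ V_h=v^{x^i}(s). \tag{5}$$

*Step 3: the algorithm approximates $G(x)$.* We assign to each node an integer interval $[a,b]$ with $I_h\subseteq J_a\cup\dots\cup J_b$, starting with $[0,d]$ at the root.

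Suppose a node has interval $[a,b]$ and $n$ children. Set $k_0=a$ and $k_n=b$. For $0<\ell<n$, let $k_\ell$ be the least $k\in[a,b]$ such that $J_k$ contains the common endpoint of children $\ell$ and $\ell+1$. This is a splitting, and we assign $[k_{\ell-1},k_\ell]$ to child $\ell$.

If $a=b$, set $\hat V_h=V_h$, which belongs to $Z(s,a,a)$ by (5). If $a<b$, let $\hat V_h$ be $V_h$ rounded toward zero to $(\delta/L)\mathbb Z^K$.

We claim that $\hat V_h\in Z(s,a,b)$ in this case too. Assume the claim for the children. Rounding $V_h$ contributes at most $\delta$ to the left side of (3). Rounding the children contributes at most $L\cdot\delta/L=\delta$. The last sum in (4) is within $2\delta$ of $x^0$. Thus (3) holds, which proves the claim.

At the root we obtain an output within $\delta$ of $G(x)$. Its price $x^0$ is within $\delta$ of $x$. ∎

The exponentially large tree and the map $G$ occur only in the analysis.

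**Theorem V.3.** For fixed $K$ and any regular class of $K$-player reset games, an $\epsilon$-ARNE with $2K+1$ tags can be computed efficiently. In particular, five tags suffice for DIFT-APT games satisfying Assumption III.1.

*Proof.* Take $d=K$. The plan that Lemma V.2 associates with $x$ has error at most $5\delta\le1/2$ at price $x$. By Lemma IV.2(2), $G_k(x)<0$ when $x_k=2$ and $G_k(x)>0$ when $x_k=-2$. So $G$ has a zero by Proposition II.5.

Some output plan therefore has residual of norm at most $\delta$, and we find one by scanning the outputs. It is a $14\delta$-ARNE by Lemma IV.2(1). Choose $\delta\le\epsilon/14$. The last assertion follows from Lemma III.2. ∎

### B. Any Number of Attackers

For $n$ attackers, Theorem V.3 would use $2n+3$ tags, and the exponent of its running time would grow with $n$. Both dependences can be removed.

**Theorem V.4.** In the game of Section III-B, suppose that every $\mathbb G^k$ satisfies Assumption III.1. Then an $\epsilon$-ARNE with five tags can be computed efficiently, with $n$ part of the input.

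*Proof.* Add to each $\mathbb G^k$ a third player, the *clock*, who has no choices and earns 1 per step. These games are regular. Apply Lemma V.2 with $K=3$ and $d=2$, obtaining lists of five-tag plans and maps $G^k=(G_D^k,G_A^k,G_C^k)$. The clock has price zero, so its values in every listed plan are at least $1/2$, by backward induction. Thus $G_C^k>0$.

*Combining plans.* Take one plan from each list, with price $(\xi_k,\rho_k,0)$ and residual $z^k$. Suppose that $|\xi_k-\rho_D|\le2\delta$ for all $k$.

In the states of $\mathbb G^k$, keep the values of DIFT and attacker $k$. Give every other attacker $j$ the value $-\rho_jv_C$, where $v_C$ is the clock's value. At the common reset state, define the values so that condition 2 of Definition IV.1 holds exactly.

Since $|\rho_j|\le2$, this is a five-tag plan with price $(\rho_D,\rho_1,\dots,\rho_n)$ and error $8\delta$. With $T=1+\sum_jp_jz_C^j$, its residuals for DIFT and for attacker $k$ are
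$$\sum_jp_jz_D^j-\rho_D\qquad\text{and}\qquad p_k(z_A^k+\rho_kz_C^k)-\rho_kT. \tag{6}$$

*Existence.* In (6), replace the price by $x\in[-2,2]^{n+1}$ and $z^k$ by $G^k(x_D,x_k)$. The expression for attacker $k$ becomes
$$p_kG_A^k-x_k\Big(1+\sum_{j\ne k}p_jG_C^j\Big).$$
As in Theorem V.3, $G_D^k$ and $G_A^k$ have the required signs on the corresponding faces. Hence Proposition II.5 gives a common zero $x$ of all $n+1$ expressions.

Choose multiples $\rho_D,\bar T$ of $\delta$ within $\delta$ of $x_D$ and of $1+\sum_jp_jG_C^j$, respectively. The plans that Lemma V.2 associates with the points $(x_D,x_k)$ satisfy
$$|\xi_k-\rho_D|\le2\delta,\qquad |p_k(z_A^k+\rho_kz_C^k)-\rho_k\bar T|\le(8H+6)\delta, \tag{7}$$
$$\Big|\sum_jp_jz_D^j-\rho_D\Big|\le2\delta,\qquad |T-\bar T|\le2\delta. \tag{8}$$

*Search.* Enumerate the polynomially many pairs $(\rho_D,\bar T)$. For each pair, delete the plans that violate (7). Round the numbers $p_kz_D^k$ and $p_kz_C^k$ to multiples of $\delta/n$, and tabulate the attainable pairs of partial sums, one attacker at a time. The table has polynomial size.

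For some pair, this finds a selection whose rounded sums satisfy (8) with $3\delta$ in place of $2\delta$. Its true sums satisfy (8) with $4\delta$. The residuals (6) are then at most $(8H+14)\delta$ in absolute value. Lemma IV.2 gives a $68H\delta$-ARNE, and we choose $\delta\le\epsilon/(68H)$. ∎

### C. Rotations

**Theorem V.5.** Fix $K$. An $\epsilon$-ARNE of a $K$-player reset game can be computed efficiently as a rotation with

1. $K+1$ phases, in any solvable class;
2. $\lfloor K/2\rfloor+1$ phases, in any regular class.

In particular, three phases suffice for every DIFT-APT game, and two suffice under Assumption III.1.

*Proof.* Take $d=K$.

1) The map $x\mapsto\sum_i\theta_ig(x^i)$ is continuous. If $x$ lies in a face of $X$, so do its vertices of positive weight. By Lemma IV.2(2) and Proposition II.5, the map has a zero. We find one by solving a linear program for each simplex.

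The stationary plans at the vertices of that simplex have error $2\delta$ at the common price $x^0$. Rotating among them with frequencies $\theta$ is a $6\delta$-ARNE.

2) We let each phase move along an edge of the triangulation, so that it does the work of two vertices.

*Shortening the image of an edge.* Divide an edge $E$ into $Q=\delta/\zeta$ equal steps, at points $y_0,\dots,y_Q$. Start with $Y_E=\{y_0\}$. Call an index $i$ *near* if $g(y_i)$ is within $\delta$ of the set $g(Y_E)$.

While $Q$ is not near, use binary search to find a near index $i$ such that $i+1$ is not near, and add $y_{i+1}$ to $Y_E$. Finally add $y_Q$.

The values added in the loop lie in $[-3H,3H]^K$ and are pairwise more than $\delta$ apart. So there are polynomially many rounds, each with $O(\log Q)$ evaluations of $g$.

By (1), each added value is within $2\delta$ of an earlier one. Hence there is a polygonal path $f_E:E\to\mathbb R^K$ with three properties:

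- it agrees with $g$ at both ends of $E$;
- its corners lie in $g(Y_E)$;
- it stays within $\delta$ of $g(Y_E)$.

*Pairing the colors.* Group the colors as $\{0,1\},\{2,3\},\dots$. There are $\lfloor K/2\rfloor+1$ groups. In a simplex, group $j$ spans an edge $E_j$. If $K$ is even, the last group is a single vertex $E$, for which we put $f_E=g$ and $Y_E=E$.

Rewrite (2) as $x=\sum_j\lambda_jw_j$, where $w_j\in E_j$ and $\lambda_j$ is the total weight of group $j$. Omitting terms of weight zero, define
$$F(x)=\sum_j\lambda_jf_{E_j}(w_j).$$
The paths are bounded, so $F$ is continuous on each simplex. They agree with $g$ at vertices, so the definitions agree on common faces.

Suppose that $x_k=2$. Each $w_j$ of positive weight is a vertex of this face or lies on an edge contained in it. Thus $F(x)$ is a convex combination of values of $g$ on the face, and $F_k(x)<0$. The opposite face is symmetric. So $F$ has a zero.

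Consequently, some simplex has points $w_j'\in Y_{E_j}$ and weights $\lambda$ with $\|\sum_j\lambda_jg(w_j')\|\le\delta$. We enumerate the simplices and the tuples of points, and find $\lambda$ by linear programming. The stationary plans at these points have error $2\delta$ at price $x^0$, so they form an $8\delta$-ARNE. Choose $\delta\le\epsilon/8$. ∎

### D. Unknown False-Negative Rates

As in [1], training is offline, in the sense that both players follow the training procedure.

**Theorem V.6.** Consider a two-player DIFT-APT game with known graph, costs and rewards, and unknown false-negative rates. Let $\epsilon,p\in(0,1)$. After
$$O\big(|\mathbf S|H^2\epsilon^{-2}\log(2|\mathbf S|/p)\big)$$
training episodes and polynomial computation, the players obtain a three-phase rotation that is an $\epsilon$-ARNE with probability at least $1-p$. Under Assumption III.1 they can instead obtain a two-phase rotation or a five-tag profile. They need to observe only the states.

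*Proof.* Fix a state $s'$ that can be inspected. APT follows a fixed path to $s'$, and DIFT inspects only at its last step. The next state is $s_0$ with probability $q(s')$, so each episode gives one independent sample. By Hoeffding's inequality, the stated number of episodes estimates every $q(s')$ within $\eta=\epsilon/(72H)$, with probability at least $1-p$.

Both players see the same states and form the same estimates. They run the same deterministic algorithm on the estimated game, obtaining plans with $3e+2e'\le\epsilon/2$ in Lemma IV.2.

All vectors in these plans have norm at most $4H$. Passing to the true game therefore changes each stage payoff by at most $(4H+2)\eta\le6H\eta$. The error grows by at most $12H\eta$, and the residuals are unchanged. Lemma IV.2 gives accuracy $\epsilon/2+36H\eta=\epsilon$. ∎

## VI. A Matching Lower Bound for Rotations

Fix $K\ge2$. We construct a turn-based reset game in which every approximate equilibrium rotation must display all $K+1$ colors of a Sperner coloring. A single phase can display three colors only by solving the problem of Proposition II.6.

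### A. Construction

**The coloring.** Given $\chi$ and $b$, choose $n=b+O(\log K)$ so that $W=2^n-1\ge(K+2)2^b$. For $x\in\{0,\dots,W\}^K$, normalize
$$(\min_kx_k,\ W-x_1,\ \dots,\ W-x_K)$$
to a probability vector, and give $x$ the color of that vector. Then
$$x_k=W\Rightarrow\text{the color is not }k,\qquad x_k=0\Rightarrow\text{the color is not }0. \tag{9}$$
The normalizing sum is at least $W$. So points at distance at most 1 map to points at distance at most $(K+2)/W\le2^{-b}$. It suffices to find three differently colored points at pairwise distance at most 1.

**Decision states.** Put
$$R=25K^2,\qquad\tau=\frac1{2R+2},\qquad\gamma=\frac\tau{18}.$$
Each decision state has an *owner*, who plays *high* or *low*, and a different player called its *recipient*. One action pays the recipient 1. It is high unless stated otherwise. Rewards not mentioned are zero.

The probability of the paying action is the *signal* of the state. A signal is *true* if it is at least $1-\tau$, *false* if it is at most $\tau$, and *Boolean* in either case. There are two kinds of decision states.

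- The *sensor* of player $k$ is owned by $k$. High leads to $s_0$. Low leads to an idle state and then to $s_0$.
- A *gate* has a threshold $c\in[0,1]$ and two earlier decision states, possibly equal, as inputs. Its owner is the recipient of both inputs. High moves to each input with probability $\gamma/2$, and otherwise to $s_0$. Low pays the owner $\gamma c$ and leads to $s_0$.

The intended behavior of a gate is the following.

> **(G)** If the mean of the input signals is at least $c+\tau$, then high has probability at least $1-\tau$. If the mean is at most $c-\tau$, then low has probability at least $1-\tau$.

Write $[h>c]$ for the gate with both inputs equal to $h$. Under (G), the gate $[h>1/2]$ copies a Boolean signal. Making low its paying action gives NOT, and threshold $3/4$ on two inputs gives AND.

Appending a copy gate changes the recipient and preserves true and false signals. We append copies where needed and regard the last copy as the signal of the original state. Thus all inputs in the circuit below can have recipient 1, and its outputs can have any recipient.

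**The circuit.** Let $t_{k,1}$ be the sensor of player $k$. For $i=1,\dots,n$, build
$$b_{k,i}=[t_{k,i}>1/2],\qquad t_{k,i+1}=[t_{k,i}>1/4]\wedge\neg[t_{k,i}>3/4].$$

For $\ell=1,\dots,R$, *sample* $\ell$ consists of the $Kn$ gates $[b_{k,i}>2\ell\tau]$. A polynomial-size Boolean circuit reads these as the reflected Gray codes of the coordinates of a point and computes its color. For each $k$, this circuit has two *output gates* with recipient $k$, computing "the color is $k$" and "the color is not 0".

**The reset state.** At $s_0$ every player receives $-\gamma/(2K)$. With probability $\gamma$, play moves to a uniformly chosen one of the $2KR$ output gates. With probability $\gamma\tau$, it moves to a uniformly chosen decision state. Otherwise it stays at $s_0$.

This is a turn-based reset game of polynomial size.

### B. Analysis

Set $\epsilon=\gamma^2\tau^4/(4|\mathbf S|)$. Consider a rotation with $m\le K/2$ phases that is an $\epsilon$-ARNE. Call phase $j$ *heavy* if $\lambda_j\ge\tau$.

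Let $U^j$ and $T^j$ be the expected reward vector and length of an episode in phase $j$. By the law of large numbers, the average reward vector is
$$\rho=\frac{\sum_j\lambda_jU^j}{\sum_j\lambda_jT^j}.$$
Let $v^j(s)$ be the expected sum of $r-\rho$ in phase $j$, from $s$ until the next visit to $s_0$. Then
$$\sum_j\lambda_jv^j(s_0)=0. \tag{10}$$

**Lemma VI.1.** In every heavy phase, all gates satisfy (G). In such a phase, sensor $k$ is true if $\rho_k\ge\gamma\tau/2$ and false if $\rho_k\le-\gamma\tau/2$.

*Proof.* From a decision state, under any stationary profile, the expected time to $s_0$ is at most 2. Each player's expected reward during that time lies in $[0,2]$. Both bounds follow by induction, because a gate continues with probability at most $\gamma$. Hence $1\le T^j\le2$ and $\|\rho\|\le3\gamma$.

Let $h$ be a decision state with signal $p^j(h)$. The owner's immediate reward is at most $\gamma$. Later rewards contribute at most $2\gamma$, and the price contributes at most $6\gamma$. Therefore
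$$\big|v_k^j(h)-p^j(h)\,\mathbf 1[k\text{ is the recipient of }h]\big|\le9\gamma=\tau/2. \tag{11}$$

Let $\Delta$ be the increase in the owner's value at $h$ from switching to its better action there, in a heavy phase $j$. The state is visited at most once per episode, with probability at least $\gamma\tau/|\mathbf S|$. The switch therefore raises the owner's coordinate of $\sum_j\lambda_j(U^j-\rho T^j)$ by at least $\gamma\tau^2\Delta/|\mathbf S|$. It raises the owner's average reward by at least half as much, so $\Delta\le\gamma\tau^2/2$.

Thus an action that is worse by at least $\gamma\tau/2$ has probability at most $\tau$. At a gate, (11) shows that the advantage of high is within $\gamma\tau/2$ of $\gamma(\text{mean input signal}-c)$. At sensor $k$, the advantage of high is exactly $\rho_k$. ∎

Call a sample *clean* in a phase if all its $Kn$ signals are Boolean.

**Lemma VI.2.** In a heavy phase, at most $K$ samples are not clean. The clean samples encode points at pairwise distance at most 1. These points have $x_k=W$ if sensor $k$ is true, and $x_k=0$ if it is false.

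*Proof.* Fix $k$. By (G):

- if $t_{k,i}$ is Boolean, then $b_{k,i}$ has the same truth value and $t_{k,i+1}$ is false;
- if $b_{k,i}$ is not Boolean, then the signal of $t_{k,i}$ is within $\tau$ of $1/2$, so $t_{k,i+1}$ is true.

So at most one of the $b_{k,i}$ is not Boolean, and the bits after it, if any, are $10\cdots0$. The two completions of such a word are consecutive in the reflected Gray code. A true sensor gives $10\cdots0$, the code of $W$. A false sensor gives $0\cdots0$, the code of 0.

Every sample copies the Boolean bits correctly. The intervals $((2\ell-1)\tau,(2\ell+1)\tau)$ are disjoint, so a non-Boolean bit spoils at most one sample. There are at most $K$ such bits in total. ∎

**Theorem VI.3.** For every fixed $K\ge2$ there is a constant $c_K>0$ such that the following problem is PPAD-hard. Given a turn-based $K$-player reset game, find a rotation with at most $\lfloor K/2\rfloor$ phases that is a $(c_K/|\mathbf S|)$-ARNE.

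*Proof.* Take $c_K=\gamma^2\tau^4/4$ and the game above. Give the pair (phase $j$, sample $\ell$) weight $\lambda_j/R$. Call it *good* if the phase is heavy and the sample is clean. The other pairs have total weight at most $m\tau+K/R$. Let $\mu_i$ be the total weight of the good pairs whose point has color $i$.

Put $\hat\rho_k=2K\rho_k/\gamma$. Let $o_{\ell k}$ and $o'_{\ell k}$ be the two output gates of sample $\ell$ with recipient $k$. Expanding (10) at $s_0$ and using (11) gives
$$\Big|\hat\rho_k-\sum_{j,\ell}\frac{\lambda_j}R\big(p^j(o_{\ell k})+p^j(o'_{\ell k})-1\big)\Big|\le K\tau+4K\tau .$$
The first error term comes from (11) at the output gates. The second comes from the move to a uniformly chosen decision state, whose value has norm at most 2.

Each expression in parentheses lies in $[-1,1]$. For a good pair it is within $2\tau$ of $\mathbf 1[\text{color }k]-\mathbf 1[\text{color }0]$. Therefore
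$$|\hat\rho_k-(\mu_k-\mu_0)|\le(5K+m+2)\tau+\frac KR\le\eta:=\frac1{5K}. \tag{12}$$

Suppose that $\hat\rho_k>\eta$. Since $\eta\ge K\tau$, sensor $k$ is true in every heavy phase. Lemma VI.2 and (9) give $\mu_k=0$, which contradicts (12). Likewise $\hat\rho_k<-\eta$ gives $\mu_0=0$, which also contradicts (12). Hence $|\mu_k-\mu_0|\le2\eta$ for every $k$.

If some $\mu_i$ were zero, the sum of all $\mu_i$ would be at most $4K\eta=4/5$. But this sum is at least $1-\eta\ge9/10$. So all $K+1$ colors occur in good pairs.

Since $2m\le K$, some heavy phase has clean samples of three different colors. By Lemma VI.2 their points are at pairwise distance at most 1. They can be read from the rotation in polynomial time, and they solve the problem of Proposition II.6. ∎

**Remark VI.4.** Turn-based reset games are regular, so Theorems V.5 and VI.3 match for every $K\ge2$. A one-tag profile is a one-phase rotation. The tags in Theorem V.3 therefore cannot be dropped for general regular classes, unless every problem in PPAD can be solved in polynomial time. The lower bound concerns turn-based reset games, and we do not claim it for the DIFT-APT subclass.

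## VII. Conclusion

In the acyclic DIFT-APT game, three tag bits suffice to compute and learn an approximate ARNE in polynomial time, provided that quitting is no worse for APT than detection. Under that assumption, three bits also suffice to compute one against any number of distinguishable attackers who attack one at a time. Without it, the two-player game is solved by a rotation among three stationary profiles. In turn-based reset games with a fixed number $K\ge2$ of players, $\lfloor K/2\rfloor+1$ is exactly the number of phases at which rotations pass from PPAD-hard to tractable.

We have not optimized the degrees of the polynomials. We do not determine the least number of tags, or whether a constant number suffices without Assumption III.1.

## References

[1] D. Sahabandu, S. Moothedath, J. Allen, L. Bushnell, W. Lee, and R. Poovendran, "A reinforcement learning approach for dynamic information flow tracking games for detecting advanced persistent threats," arXiv:2007.00076, 2020.

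[2] S. Moothedath, D. Sahabandu, J. Allen, L. Bushnell, W. Lee, and R. Poovendran, "Stochastic dynamic information flow tracking game using supervised learning for detecting advanced persistent threats," arXiv:2007.12327, 2020.

[3] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," *COLT*, 2023.

[4] Y. Jin, V. Muthukumar, and A. Sidford, "The complexity of infinite-horizon general-sum stochastic games," *ITCS*, 2023.

[5] K. A. Hansen and X. Nie, "On the complexity of stationary Nash equilibria in discounted perfect information stochastic games," arXiv:2510.11550, 2025.

[6] G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos, "The complexity of computing coarse correlated equilibria in Markov games with a single controller," arXiv:2607.10897, 2026.

[7] M. Kearns, Y. Mansour, and S. Singh, "Fast planning in stochastic games," *UAI*, 2000.

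[8] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[9] F. Thuijsman and T. E. S. Raghavan, "Perfect information stochastic games and related classes," *Int. J. Game Theory*, vol. 26, 1997.

[10] E. Munoz de Cote and M. L. Littman, "A polynomial-time Nash equilibrium algorithm for repeated stochastic games," *UAI*, 2008.

[11] D. P. Bertsekas, "A new value iteration method for the average cost dynamic programming problem," *SIAM J. Control Optim.*, vol. 36, 1998.

[12] F. E. Su, "Rental harmony: Sperner's lemma in fair division," *Amer. Math. Monthly*, vol. 106, 1999.

[13] M. Kearns, M. L. Littman, and S. Singh, "Graphical models for game theory," *UAI*, 2001.

[14] S. Kallel and R. Karoui, "Symmetric joins and weighted barycenters," *Adv. Nonlinear Stud.*, vol. 11, 2011.

[15] D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, and M. Tambe, "Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness," *J. Artif. Intell. Res.*, vol. 41, 2011.

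[16] R. Gao, M. Roghani, A. Rubinstein, and A. Saberi, "Hardness of approximate Sperner and applications to envy-free cake cutting," *FOCS*, 2024; arXiv:2409.15713.

[17] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," *FOCS*, 2022.

[18] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.*, vol. 39, 2009.

[19] S. Friedrichs, M. Függer, and C. Lenzen, "Metastability-containing circuits," *IEEE Trans. Comput.*, vol. 67, 2018.

[20] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.

## Appendix

*Proof of Lemma III.2.* States with at most one moving player were treated in Section II-C. Consider any other state $s$, with out-neighbors $1,\dots,n$, and omit the stage index. Let index 0 denote quitting for APT and not inspecting for DIFT.

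Let $u_i$ and $w_i$ be the payoffs of APT and DIFT when move $i$ takes effect. They include continuation values but not the inspection cost. Put $q_0=c_0=0$, let $c_i=C(s)$ for $i\ge1$, and set
$$a_i=q_i(u_i-\alpha_A),\qquad b_i=q_i(\alpha_D-w_i).$$
Let $x$ and $y$ be the mixed actions of APT and DIFT. Action $i$ pays APT $u_i-a_iy_i$. Action $i$ pays DIFT $b_ix_i-c_i$ more than not inspecting.

**Case 1: $u_i<\alpha_A$ for all $i$.** Then every $a_i\le0$. Let APT choose an $i$ that maximizes $u_i$. DIFT has a best reply that either inspects $i$ or inspects nothing. Neither reply lowers APT's payoff from $i$ or changes its other payoffs. This gives a pure equilibrium.

Assumption III.1 excludes this case, because $u_0=\sigma_A$. It remains to give an efficient Lipschitz solver for the other case.

**Case 2: $u_l\ge\alpha_A$ for some $l$.** Write $[t]_+=\max(t,0)$ and set
$$\bar a_i=[a_i]_+,\qquad\bar b_i=[b_i]_+,\qquad\bar c_i=c_i+[-b_i]_+ .$$
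Using the barred data can only lower the payoff of an action. An APT action whose payoff changes originally pays at most $\alpha_A$, while action $l$ is unchanged and pays at least $\alpha_A$. A DIFT action whose payoff changes originally pays no more than not inspecting.

So each player's best payoff is unchanged. A $\delta$-equilibrium for the barred data is therefore one for the original data.

Consider the following system in $x$, $y$ and two scalars $\xi,\nu$:
$$\delta x_i=[u_i-\bar a_iy_i-\xi]_+,\qquad\delta y_i=[\bar b_ix_i-\bar c_i-\nu]_+,\qquad\sum_ix_i=\sum_iy_i=1. \tag{13}$$
It says that each mixed action is the projection of its player's payoff vector, divided by $\delta$, onto the simplex. Brouwer's theorem gives a solution.

Every action that APT uses pays at least $\xi$, and no action pays more than $\xi+\delta$. The same holds for DIFT with $\nu$. Hence every solution is a $\delta$-equilibrium.

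*Uniqueness and the Lipschitz bound.* Below, "polynomial" refers to $n$, $H$ and $1/\delta$. The data $(u,\bar a,\bar b,\bar c)$ are 1-Lipschitz in $z$. They are $O(H)$ in size, and so are $\xi$, $\nu$ and the arguments of the brackets in (13).

Take solutions for two data sets at distance at most $\eta$, and let $\Delta$ denote differences. Subtracting the equations gives
$$\Delta x_i=S_i(p_i-\bar a_i\Delta y_i-\Delta\xi),\qquad\Delta y_i=T_i(p_i'+\bar b_i\Delta x_i-\Delta\nu),$$
where $|p_i|,|p_i'|\le2\eta$. The numbers $S_i,T_i\in[0,1/\delta]$ are difference quotients of $[\cdot]_+/\delta$, taken to be $1/\delta$ when the two arguments coincide.

Some $i$ has $x_i\ge1/(n+1)$ in the first solution. If the corresponding argument in the second solution is nonnegative, then $S_i=1/\delta$. Otherwise $S_i\ge x_i/O(H)$. So some $S_i$ is at least inverse-polynomial, and likewise some $T_i$.

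With $D_i=1+S_iT_i\bar a_i\bar b_i$, solving each pair of equations gives
$$D_i\Delta x_i=S_i(p_i-\Delta\xi)-S_iT_i\bar a_i(p_i'-\Delta\nu),$$
$$D_i\Delta y_i=T_i(p_i'-\Delta\nu)+S_iT_i\bar b_i(p_i-\Delta\xi).$$
Since $\sum_i\Delta x_i=\sum_i\Delta y_i=0$, the vector
$$\begin{pmatrix}\sum_iS_i/D_i&-\sum_iS_iT_i\bar a_i/D_i\\[2pt] \sum_iS_iT_i\bar b_i/D_i&\sum_iT_i/D_i\end{pmatrix}\begin{pmatrix}\Delta\xi\\ \Delta\nu\end{pmatrix}$$
has norm at most a polynomial times $\eta$.

The entries of the matrix are polynomially bounded. Its off-diagonal entries have nonpositive product, so its determinant is at least the product of the diagonal entries, which is at least inverse-polynomial. Thus $\Delta\xi$ and $\Delta\nu$, and then $\Delta x$ and $\Delta y$, are bounded by a polynomial times $\eta$. This is the Lipschitz bound, and $\eta=0$ gives uniqueness.

*Computation.* Fix $(\xi,\nu)$. In (13), $x_i$ is nonincreasing in $y_i$ and $y_i$ is nondecreasing in $x_i$, so the pair $(x_i,y_i)$ is uniquely determined.

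There are four choices for which of its two brackets are active. Each choice gives a nonsingular linear system. Its solution is affine in $(\xi,\nu)$ and is valid where two linear inequalities hold.

The resulting $O(n)$ lines divide the plane into $O(n^2)$ closed cells, on each of which all $x_i$ and $y_i$ are affine. One linear program per cell, imposing $\sum_ix_i=\sum_iy_i=1$, finds the solution exactly in polynomial time. ∎
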